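# Can One Cancelling Token Reveal the Rank of an Attention Cache?

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention prefix stored through shared dictionaries has to give the right output whatever is appended to it. Anonymous (2027) shows that, when combined keys are distinct, this takes exactly as many positive product components as the nonnegative rank of the occupancy matrix. We give a simpler proof of the full theorem. One appended token cancels the true numerator, so the output error is linear in the occupancy error up to a positive factor. One explicit polynomial then isolates each entry. The proof does not recover the normalizer, choose a generic direction or solve a Vandermonde system. The same two steps, joined by a sum of squares, show that one query/tail probe per dictionary pair already forces the rank. We also shorten the proof of the sixteen-probe obstruction for the four-cycle and raise its error bound from $1/502$ to $1/190$.

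## 1 Introduction

A compressed prefix is used long after it is built, alongside tokens that were unknown at construction time. If keys and values are sums of entries from two dictionaries, the prefix is described by an occupancy matrix $W$, which gives the weight of each dictionary pair. Writing $W$ as a short sum of nonnegative rank-one matrices makes attention cheap to evaluate. The question is whether a different, shorter sum could give the same outputs.

The main theorem of Anonymous (2027, Theorem 2), which we call *the source*, rules this out. Its proof has two stages. It first subtracts the outputs for two tails to recover the partition function. It then recovers the coefficients of that function by avoiding a union of hyperplanes, restricting to a line and inverting a Vandermonde system.

A small example suggests a more direct route. Suppose the prefix has one key, equal to zero, with value $1$ and weight $3$, and the stored state gives it weight $w$. Append a zero-key token of value $-3$. The true output is now $0$, and the stored output is $(w-3)/(w+1)$. A fraction vanishes only when its numerator does, so the denominator needs no analysis. The same cancellation works for every cache and every query.

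**Contributions and evidence.** We prove the rank theorem from the definitions with two displayed identities (Theorem 1). We then replace its open query set by finitely many explicit probes (Theorem 2), and give a shorter proof of a stronger four-cycle bound (Theorem 3). Finally, we show that the rank theorem implies linear independence of exponentials, so the one analytic step we retain is part of the theorem's content (Proposition 4). None of the proofs invokes a result from the source or from the other cited papers. Section 7 credits the classical devices they use.

## 2 Cache State and Exact Composition

We use the source's model. Two dictionaries $(\mu_j,\nu_j)_{j=1}^m$ and $(x_i,y_i)_{i=1}^s$ lie in $\mathbb R^d\times\mathbb R^p$, with $d,p\ge1$. The pair $a=(j,i)$ has combined key $k_a=\mu_j+x_i$ and value $v_a=\nu_j+y_i$. For $M\in\mathbb R_+^{m\times s}$, put

$$
Z_M(q)=\sum_a M_a e^{q^\top k_a},\qquad N_M(q)=\sum_a M_a e^{q^\top k_a}v_a. \tag{1}
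$$

A tail $T$ is a finite list of tokens with arbitrary keys and values. Its sums $Z_T,N_T$ are defined in the same way. Unit tail weights suffice for all our lower bounds. Whenever the denominator is positive, the combined output is

$$
o_M(q,T)=\frac{N_M(q)+N_T(q)}{Z_M(q)+Z_T(q)}. \tag{2}
$$

The true prefix has occupancy $W\ne0$. A *probe* is a pair $(q,T)$, and $M$ *passes* it if $o_M(q,T)=o_W(q,T)$. We say that $M$ *composes exactly* on $Q\subseteq\mathbb R^d$ if it passes every probe with $q\in Q$.

**Positive product representations.** A representation with $R$ components consists of query-independent factors $A\in\mathbb R_+^{m\times R}$ and $B\in\mathbb R_+^{s\times R}$. Column $\ell$ of $A$ weights the first dictionary and gives sums $(N_\ell,Z_\ell)$. Column $\ell$ of $B$ weights the second and gives $(N'_\ell,Z'_\ell)$. The represented partition and numerator are $\sum_\ell Z_\ell Z'_\ell$ and $\sum_\ell(N_\ell Z'_\ell+Z_\ell N'_\ell)$. Multiplying out gives Equation (1) with $M=AB^\top$.

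The nonnegative rank $\operatorname{rank}_+(W)$ is the least $R$ for which such factors satisfy $AB^\top=W$ (Cohen & Rothblum, 1993).

## 3 One Cancelling Token Determines the Component Count

**Theorem 1 (Rank theorem; Anonymous, 2027, Theorem 2).** *Let the $ms$ keys $k_a$ be pairwise distinct, and let $Q\subseteq\mathbb R^d$ have nonempty interior. The smallest $R$ for which an $R$-component positive product representation composes exactly on $Q$ is $\operatorname{rank}_+(W)$.*

*Proof.* Since $W$ composes exactly, it suffices to show that every $M\ge0$ that composes exactly equals $W$.

Fix $c\in\mathbb R^p$ different from all the $v_a$. For a query $q$, let $T_q$ be the single token with key $0$ and value $c+Z_W(q)c-N_W(q)$. Substitution in Equation (2) gives

$$
o_M(q,T_q)-c=\frac{F(q)}{Z_M(q)+1},\qquad F(q)=\sum_a (M_a-W_a)\,e^{q^\top k_a}\,(v_a-c). \tag{3}
$$

In particular $o_W(q,T_q)=c$, so exact composition makes $F$ vanish on $Q$.

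For a pair $b$, the polynomial $L_b(z)=\prod_{a\ne b}\|z-k_a\|^2$ is positive at $k_b$ and zero at every other key. Replacing each $z_r$ by $\partial/\partial q_r$ gives an operator $L_b(\nabla)$ that multiplies $e^{q^\top k}$ by $L_b(k)$. At an interior point $q$ of $Q$,

$$
0=L_b(\nabla)F(q)=(M_b-W_b)\,L_b(k_b)\,e^{q^\top k_b}\,(v_b-c). \tag{4}
$$

The last three factors are nonzero, so $M_b=W_b$. □

**Why the tail may depend on the query.** Exact composition covers every pair $(q,T)$, including $(q,T_q)$. We differentiate only the resulting identity $F=0$, whose coefficients are constant. The values $v_a$ may repeat or all be zero, and $W$ may have any support. If $ms=1$, the empty product $L_b$ equals one.

**What the proof removes.** Table 1 compares the two arguments. The saving comes from prescribing the true output, which makes the test linear at once, and from working directly in $\mathbb R^d$, where the keys are already distinct.

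Table 1: Steps in the two proofs of necessity.

| Task | Source, Appendices A.1–A.4 | Proof above |
|---|---|---|
| Remove normalization | Evaluate two tails, subtract, and solve for the partition | Substitute one tail |
| Separate the keys | Find a direction outside all collision hyperplanes and restrict to a segment | Not needed |
| Identify the coefficients | Form an $ms\times ms$ system of derivatives and use the Vandermonde determinant | Apply $L_b(\nabla)$ |

## 4 The Keys Supply a Finite Set of Queries

Derivatives need an open query set. We can avoid them by querying the cache with its own keys.

**Theorem 2 (One probe per pair).** *Let the keys be pairwise distinct, and fix any $q_0\in\mathbb R^d$ and $\tau>0$. For each pair $b$, put $q_b=q_0+\tau k_b$. The only $M\ge0$ that passes the $ms$ one-token probes $(q_b,T_{q_b})$ is $W$. Hence passing them requires $\operatorname{rank}_+(W)$ positive components.*

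*If $p=1$ and all entries of $W$ are positive, no set of fewer than $ms$ probes singles out $W$.*

**Why these probes suffice.** Pairing the probe equations with the coefficients of $F$ produces a sum of squares, one for each monomial in the keys. If the probes are passed, every square vanishes. The polynomial $L_b$ then isolates each entry as before. Appendix A gives the proof.

For $q_0$ in the interior of $Q$ and small $\tau$, all these queries lie in $Q$. Theorem 2 therefore contains Theorem 1.

## 5 Pigeonhole Sharpens the Four-Cycle Obstruction

The source's Theorem 4 is a quantitative counterpart of the rank theorem for

$$
W_\circ=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}. \tag{5}
$$

Let $e_1,\dots,e_4,f_1,\dots,f_4$ be an orthonormal basis of $\mathbb R^8$. The key dictionaries are $\mu_j=e_j/\sqrt2$ and $x_i=f_i/\sqrt2$, and all prefix values are the scalar zero. For each pair $b$, the probe has query $q_b=(2\log5)k_b$. Its tail consists of $S_b=24+16(W_\circ)_b$ tokens with key zero and value one. Each query thus has norm $2\log5$, and each tail has at most forty tokens.

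**Theorem 3 (A larger gap on the same sixteen probes).** *Every positive product representation with $R\le3$ has output error greater than $1/190$ on at least one of these probes. Some representation with $R=4$ passes them all.*

**Two diagonal entries must share a component.** Small output errors force $M$ to be entrywise close to $W_\circ$. With three components, each diagonal entry receives at least a third of its weight from one component. Two of the four diagonal entries use the same one, which forces

$$
M_{jj}M_{ii}\le 9\,M_{ji}M_{ij}\qquad\text{for some }j\ne i. \tag{6}
$$

Near $W_\circ$, the left side is close to one and the right side is close to zero. Appendix B checks the constants. Equation (6) replaces the source's auxiliary positive semidefinite matrix, Cauchy–Schwarz estimate and trace–rank inequality, from which the source obtains $1/502$.

## 6 Independence of Exponentials Cannot Be Avoided

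Equation (4) proves that exponentials with distinct exponents are linearly independent on an open set. One might hope that positivity or product structure would let a proof bypass this fact. The next statement shows that the two results are equivalent on every query domain.

**Proposition 4 (Admissible query domains).** *For a nonempty $Q\subseteq\mathbb R^d$, the following are equivalent.*

1. *For all dictionaries with distinct combined keys and every nonzero $W\ge0$, the least number of positive components composing exactly on $Q$ is $\operatorname{rank}_+(W)$.*
2. *The functions $q\mapsto e^{q^\top z}$, for $z\in\mathbb R^d$, are linearly independent on $Q$.*

**A linear relation would save a component.** Place the positive and negative parts of a relation in two columns of $W$. This matrix has rank two, but attention on $Q$ is unchanged when its second column is replaced by its first (Appendix C).

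## 7 Related Work

**Identification from appended tokens.** The model, the rank theorem and the sixteen four-cycle probes are due to Anonymous (2027). He & Yu (2026) identify general attention states using the same two-tail subtraction, generic direction and Vandermonde argument as the source. Usami et al. (2026) also use a line restriction and a Vandermonde system to handle exact attention on an open query set. The preprint *Finite-Horizon Observability and Streaming Complexity of Softmax Attention* (2026) recovers counts over known keys from response differences and a left inverse of a probe matrix.

The closest precedent for our cancelling token is the source's four-cycle construction, whose tails fix the true output at $1/2$. We extend that choice to arbitrary values and use it to prove the general theorem. The matrix inversion in Appendix B also follows the source.

**Exponential sums and positive factors.** Removing unwanted exponentials with a polynomial operator is classical. It underlies the annihilator method for differential equations and Prony's method. Sauer (2016, Equation (13) and Theorem 3) isolates terms of a multivariate exponential sum with explicit Lagrange polynomials, and $L_b$ is a standard squared-distance variant. Other familiar independence proofs use a shortest relation, as in the Dedekind–Artin argument, or analytic continuation followed by a dominant exponent. Equation (4) needs neither an induction nor a passage to large queries.

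The sum of squares in Appendix A reproves the known strict positive definiteness of the exponential kernel; see Pinkus (2004) for a general characterization. Equation (6) is an elementary quantitative form of the fooling-set argument (see Fiorini et al., 2011). Braun & Pokutta (2013) develop robust nonnegative-rank bounds by information-theoretic methods.

## 8 Discussion

**Bounded tail values suffice.** The value of the cancelling token can be large. For any $n\ge1$, it may be replaced by $n$ zero-key tokens of value $c+(Z_W(q)c-N_W(q))/n$. Equation (3) then holds with denominator $Z_M(q)+n$, and the tail values approach $c$ as $n$ grows. The tails of Section 5 are the case $c=1/2$, $N_W=0$ and $n=Z_W(q)$.

**Scope of the simplification.** The source's proof is already short, and we do not claim a new proof of the independence of exponentials. Our contribution is the one-token reduction, its combination with a classical selector into a proof without auxiliary lemmas, and the strengthened statements. Our probes depend on $W$. This is harmless for a lower bound or for checking a proposed compression, but the two-tail method remains the natural way to measure an unknown partition. Theorem 2 concerns exact equality and gives no conditioning guarantee. We do not claim that $1/190$ is optimal.

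## Reproducibility Statement

The paper has no experiments. Theorem 1 is proved in Section 3 and the remaining results in the appendices. Every numerical constant can be checked by hand.

## Disclosure of AI Use

An AI system developed the arguments and wrote the text. The proofs have not been checked by a proof assistant.

## References

Anonymous. When can dictionary reuse compress a composable attention cache? Under review at the *International Conference on Learning Representations*, 2027.

Gábor Braun and Sebastian Pokutta. Common information and unique disjointness. Electronic Colloquium on Computational Complexity, TR13-056, 2013.

Joel E. Cohen and Uriel G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra and its Applications*, 190:149–168, 1993.

*Finite-Horizon Observability and Streaming Complexity of Softmax Attention.* arXiv:2612.10650, 2026.

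Samuel Fiorini, Volker Kaibel, Kanstantsin Pashkovich, and Dirk Oliver Theis. Combinatorial bounds on nonnegative rank and extended formulations. arXiv:1111.0444, 2011.

Jun He and Deying Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

Allan Pinkus. Strictly positive definite functions on a real inner product space. *Advances in Computational Mathematics*, 20:263–271, 2004.

Tomas Sauer. Prony's method in several variables. arXiv:1602.02352, 2016.

Hiroyasu Usami, Keisuke Hara, Ayato Tsuboi, and Naohiko Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

## A Finite Probes: Proof of Theorem 2

### A.1 The probes identify occupancy

Suppose $M$ passes the probes, and put

$$
g_a=(M_a-W_a)\,e^{q_0^\top k_a}\,(v_a-c)\in\mathbb R^p.
$$

By Equation (3), $\sum_a e^{\tau k_a^\top k_b}g_a=0$ for every $b$. Take the inner product with $g_b$, sum over $b$, and expand the exponential in each coordinate:

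$$
0=\sum_{a,b}e^{\tau k_a^\top k_b}\langle g_a,g_b\rangle
=\sum_{\alpha\in\mathbb Z_{\ge0}^d}\frac{\tau^{|\alpha|}}{\alpha!}\Big\|\sum_a k_a^\alpha g_a\Big\|^2. \tag{7}
$$

Here $k^\alpha=\prod_r k_r^{\alpha_r}$, $|\alpha|=\sum_r\alpha_r$ and $\alpha!=\prod_r\alpha_r!$. The rearrangement involves finitely many absolutely convergent series.

Since $\tau>0$, every square is zero. By linearity, $\sum_a L(k_a)g_a=0$ for every real polynomial $L$. Taking $L=L_b$ gives $g_b=0$, and hence $M_b=W_b$.

### A.2 Fewer scalar probes do not

Let $p=1$ and let every entry of $W$ be positive. Consider any probe $(q,T)$ with true output $o$, so that $N_W+N_T=o\,(Z_W+Z_T)$. Subtracting this from the corresponding equation for $M$ shows that a positive $M$ passes the probe exactly when

$$
\sum_a(M_a-W_a)\,e^{q^\top k_a}\,(v_a-o)=0. \tag{8}
$$

This is one homogeneous linear equation in the $ms$ entries of $M-W$. Fewer than $ms$ such equations have a common solution $H\ne0$. For small $\varepsilon>0$, the matrix $W+\varepsilon H$ is positive, differs from $W$ and passes all the probes. □

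## B The Four-Cycle: Proof of Theorem 3

The factors $A=W_\circ$ and $B=I_4$ pass every probe. For the lower bound, suppose $M=AB^\top$ has $R\le3$ and all sixteen errors are at most $1/190$. Adding zero columns if necessary, take $R=3$.

### B.1 From output error to occupancy error

Let $J$ be the $4\times4$ all-ones matrix and let $U=4I+J$. For $b=(j,i)$ we have $e^{q_b^\top\mu_{j'}}=U_{jj'}$ and $e^{q_b^\top x_{i'}}=U_{ii'}$. Hence $Z_M(q_b)=(UMU)_b$. All row and column sums of $W_\circ$ equal two, so

$$
UW_\circ U=16W_\circ+24J=S.
$$

Put $\Delta=U(M-W_\circ)U$. At probe $b$, the true output is $1/2$ and the represented output is $S_b/(2S_b+\Delta_b)$. The denominator is positive because it equals $Z_M(q_b)+S_b$. The error is therefore $|\Delta_b|/(2(2S_b+\Delta_b))$, and our assumption gives

$$
95|\Delta_b|\le 2S_b+\Delta_b\le80+|\Delta_b|.
$$

Thus $|\Delta_b|\le40/47$. The symmetric matrix $U^{-1}=(8I-J)/32$ has absolute row sums $5/16$. Since $M-W_\circ=U^{-1}\Delta U^{-1}$,

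$$
\max_a|M_a-(W_\circ)_a|\le\Big(\frac5{16}\Big)^2\frac{40}{47}=\frac{125}{1504}<\frac1{12}. \tag{9}
$$

### B.2 The shared component

For each $j\in\{1,2,3,4\}$, choose a component $\ell$ with $A_{j\ell}B_{j\ell}\ge M_{jj}/3$. Two indices $j\ne i$ choose the same $\ell$. By nonnegativity,

$$
M_{jj}M_{ii}\le9(A_{j\ell}B_{j\ell})(A_{i\ell}B_{i\ell})
=9(A_{j\ell}B_{i\ell})(A_{i\ell}B_{j\ell})\le9M_{ji}M_{ij}.
$$

By Equation (9), the left side exceeds $(11/12)^2=121/144$. At least one of $(W_\circ)_{ji}$ and $(W_\circ)_{ij}$ is zero, so the right side is less than $9\cdot\frac1{12}\cdot\frac{13}{12}=117/144$. This is a contradiction. □

## C Query Domains: Proof of Proposition 4

Assume (2). If $M$ composes exactly, Equation (3) gives $F=0$ on $Q$. Independence, applied to each output coordinate, gives $(M_a-W_a)(v_a-c)=0$ for all $a$. Hence $M=W$, and (1) follows.

Now suppose (2) fails. Then $\sum_{j=1}^m h_je^{q^\top z_j}=0$ on $Q$ for some distinct $z_j$ and some real vector $h\ne0$. Because $Q$ is nonempty and exponentials are positive, $h$ has entries of both signs. Its positive and negative parts $h^+,h^-\in\mathbb R_+^m$ are therefore nonzero, have disjoint supports and satisfy $h=h^+-h^-$.

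Take $\mu_j=z_j$ and $x_1=0$, and choose $x_2$ outside the finite set $\{z_j-z_{j'}:1\le j,j'\le m\}$. The $2m$ combined keys are distinct. Set all values to zero, and define two occupancies by their columns:

$$
W=\begin{pmatrix}h^+&h^-\end{pmatrix},\qquad M=\begin{pmatrix}h^+&h^+\end{pmatrix}.
$$

Both numerators vanish, and on $Q$,

$$
Z_M(q)-Z_W(q)=e^{q^\top x_2}\sum_jh_je^{q^\top z_j}=0.
$$

So $M$ composes exactly with one positive component, while $\operatorname{rank}_+(W)\ge\operatorname{rank}(W)=2$. Thus (1) fails. □
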